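# A short convergence proof for simulation optimization of conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hu, Song, Fu and Peng (2025) established almost sure convergence and a convergence rate for SPCO, their two-time-scale algorithm for minimizing conditional value-at-risk. We derive both theorems from one elementary inequality for the distance from the iterate to a tube around the graph of the quantile function. No stability lemma, coupled differential equations, or fixed-point argument is needed. We use their smoothness, moment, and step-size assumptions, with two regularity requirements made explicit: the bound on third derivatives is absolute, and the distribution function is smooth up to any moving support endpoint. Under their density lower bound and strong convexity condition, the proof also sharpens the rate. With suitably chosen step sizes, the mean absolute error bound improves from $O(k^{-2/7})$ to $O(k^{-1/3})$.

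**KEYWORDS:** Simulation optimization; conditional value-at-risk; stochastic approximation

## 1. Introduction

Conditional Value-at-Risk (CVaR) is the mean loss beyond a prescribed quantile (Rockafellar and Uryasev, 2000). When losses come from a simulation model, that quantile is unknown and moves with the decision variable. The SPCO algorithm of Hu *et al.* (2025) therefore couples two Stochastic Approximation (SA) recursions. A fast one, with step size $\gamma_k$, estimates the quantile. A slow, projected one, with step size $\beta_k$, updates the decision using simultaneous perturbations (Spall, 1992) of size $c_k$.

The main difficulty is to show that the estimate $q_k$ follows the true quantile $q(\theta_k)$, and Hu *et al.* (2025) do this twice. For almost sure convergence (their Theorem 4.4), they prove that $q_k$ is bounded, study two coupled Ordinary Differential Equations (ODEs), and adapt a theorem of Kushner and Yin (1997). For the rate (their Theorem 4.6), they expand $(q_k-q(\theta_k))^2$, estimate the projection terms, and twice apply the fixed-point method of Hu, Song and Fu (2024).

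General two-time-scale results do not directly replace these steps. The Lyapunov analysis of Doan (2020) concerns unprojected recursions with constant noise covariance. Vidyasagar (2026) allows growing variance, but also has no projection and assumes global exponential stability. Singh *et al.* (2026) allow projection onto a polyhedron, with bounded noise and a contractive fast map. For distortion risk measures, Jiang *et al.* (2025) obtain mean squared tracking error $O(\gamma_k+\beta_k^2/\gamma_k^2)$ using a bounded score function; see also Cao *et al.* (2026) on such risk measures. In SPCO, a single step moves $q(\theta_k)$ by order $\beta_k/c_k$, which may exceed $\gamma_k$. Most of this motion is noise, but the projection and the nonlinearity of $q$ conceal its cancellation.

In this article, we measure the tracking error by the distance from $(q_k,\theta_k)$ to the graph of $q$, or to a tube around it. This set does not move. We compare the next iterate with the point of the set nearest to the current one. The projection can then only help, and the term linear in the noise has mean zero. The resulting inequality, Lemma 4.1, serves both theorems. It also replaces the term $\beta_k/(\gamma_kc_k)$ in the original rate by $\beta_k/\gamma_k$.

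Freezing a nearest point for one step is an old device. It appears in Blackwell (1956) and in the Moreau envelope analysis of Davis and Drusvyatskiy (2019), and Chen *et al.* (2020) use envelopes as Lyapunov functions for SA. Our contribution is to apply it to the graph of the fast equilibrium. The other ingredients are classical: the theorem of Robbins and Siegmund (1971), an induction in the manner of Chung (1954), and the compactness argument of the ODE method, which we apply to an integral inequality of the kind introduced by Bénilan (1972). No lemma of Hu *et al.* (2025) is assumed.

Section 2 states the problem, and Section 3 describes the algorithm and bounds its gradient estimator. Section 4 proves the two theorems, and Section 5 concludes. The Appendix treats moving supports and densities that vanish at the quantile.

## 2. Problem setting

Let $\Theta\subset\mathbb R^d$ be compact and convex, with an open neighborhood $\mathcal N$. For $\theta\in\mathcal N$, the simulation output $Y$ has distribution function $F(\cdot;\theta)$ and density $f(\cdot;\theta)$. Its support $\mathcal S(\theta)$ is a finite union of disjoint closed intervals. Fix $\varphi\in(0,1)$, and suppose that the $\varphi$-quantile $q(\theta)$ is interior to $\mathcal S(\theta)$. We seek a minimizer $\theta^*$ over $\Theta$ of

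$$\phi(\theta)=\frac1{1-\varphi}\int_{q(\theta)}^\infty yf(y;\theta)\,dy .$$

Following Rockafellar and Uryasev (2000), put

$$L(x,\theta)=x+\frac{E[(Y-x)^+]}{1-\varphi}=x+\frac1{1-\varphi}\int_x^\infty\bigl(1-F(y;\theta)\bigr)\,dy .$$

Since $\partial_xL=(F(x;\theta)-\varphi)/(1-\varphi)$, we have

$$\phi(\theta)=L(q(\theta),\theta)=\min_x L(x,\theta).\tag{1}$$

## 3. The simultaneous perturbation gradient estimator

Starting from $\theta_1\in\Theta$ and a square-integrable $q_1$, SPCO iterates

$$q_{k+1}=q_k+\gamma_k\bigl(\varphi-I\{Y_k\le q_k\}\bigr),\qquad \theta_{k+1}=\Pi_\Theta(\theta_k-\beta_kD_k),\tag{2}$$

where $\Pi_\Theta$ is the Euclidean projection and

$$D_k=\frac{\max\{Y_k^+,q_k\}-\max\{Y_k^-,q_k\}}{2c_k(1-\varphi)}\,\Delta_k .$$

Let $\mathcal F_k$ be the history before iteration $k$, and write $E_k=E[\,\cdot\mid\mathcal F_k]$. Given $\mathcal F_k$ and $\Delta_k$, the outputs have laws $Y_k\sim F(\cdot;\theta_k)$ and $Y_k^\pm\sim F(\cdot;\theta_k\pm c_k\Delta_k)$. They may be dependent, so common random numbers are allowed.

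**Assumptions:**

**A1:** *There is a finite, possibly empty, list of support endpoints $e(\theta)$, called kinks, such that for almost every $y$ the function $F(y;\cdot)$ is three times differentiable off the sets $\{\theta:e(\theta)=y\}$. Each kink is $C^1$, and in a neighborhood of its graph $F=F_0+J\,I\{y>e(\theta)\}$ for some $C^2$ functions $F_0$ and $J$.*

**A2:** *(i) $F$ is $C^3$ on the open set $U=\{(y,\theta):y\in\operatorname{int}\mathcal S(\theta),\ \theta\in\mathcal N\}$. (ii) The integrals $\int y^2f(y;\theta)\,dy$ and $\int\|\nabla_\theta^3F(y;\theta)\|\,dy$ are bounded on $\mathcal N$.*

**A3:** *$\Delta_k$ is uniform on $\{-1,1\}^d$ and independent of $\mathcal F_k$.*

**A4:** *The positive sequences $\gamma_k,\beta_k,c_k$ satisfy $c_k\to0$, $\beta_k=o(\gamma_k)$, $\sum\gamma_k=\sum\beta_k=\infty$, and $\sum(\gamma_k^2+\beta_k^2/c_k^2)<\infty$.*

If the support is a fixed interval, bounded or not, A1 follows from A2(i), with no kinks. A1 also admits moving supports, such as that of the uniform law on $[\theta,\theta+1]$.

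These conditions go beyond the printed wording of Hu *et al.* (2025) in two places, both concerning the Taylor expansion behind their $O(c_k^2)$ bias estimate. First, their A2(ii) is printed without the norm, which is needed to bound the remainder. Second, our A1 spells out smoothness up to moving endpoints, which they use implicitly when they infer A2(ii) from A2(i) for bounded supports. Appendix C shows that the bias need not be $O(c_k^2)$ without such a condition. We prove their theorems under this reading. Their conditions A1(iii), A1(iv), and A2(iii) are not needed.

On $U$, the function $F$ is continuous and strictly increasing in $y$, so $q$ is continuous. Fix a compact neighborhood $\Theta'\subset\mathcal N$ of $\Theta$, and $\delta_0>0$ such that $(x,\theta)\in U$ whenever $\theta\in\Theta'$ and $|x-q(\theta)|\le\delta_0$. Write

$$\zeta_k=q_k-q(\theta_k),\qquad g_k=E_kD_k .$$

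Throughout, $C$ is a deterministic constant that may change from line to line, and $k$ exceeds a sufficiently large deterministic index. The earlier iterations are harmless, since $\theta_k\in\Theta$ and $|q_{k+1}-q_k|\le\gamma_k$.

**Lemma 3.1.** *Under A1–A4, $\phi$ is $C^1$ near $\Theta$, and*

$$E_k\|D_k\|^2\le C/c_k^2,\qquad \|g_k\|\le C,\qquad \|g_k-\nabla\phi(\theta_k)\|\le C(|\zeta_k|+c_k^2).$$

*Proof.* The first bound follows from A2(ii) and $|\max\{a,x\}-\max\{b,x\}|\le|a-b|$.

Fix a small $c_0>0$. For $\theta\in\Theta'$, $\|v\|\le\sqrt d$, and $0<c\le c_0$, let

$$T(y)=F(y;\theta+cv)-F(y;\theta-cv)-2c\,v^T\nabla_\theta F(y;\theta).$$

Without kinks, Taylor's formula gives $|T(y)|\le Cc^2\int_{-c}^c\|\nabla_\theta^3F(y;\theta+tv)\|\,dt$ for almost every $y$. Hence $\int|T|\le Cc^3$ by A2(ii). We use only the following weaker bounds, which Appendix A verifies when there are kinks:

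$$\int_{\mathbb R}|T|\le Cc^2,\qquad \Bigl|\int_x^\infty T\Bigr|\le Cc^3\quad\text{if }|x-q(\theta)|\le\delta_0.\tag{3}$$

Bounded first moments give $\int|F(y;\theta+cv)-F(y;\theta-cv)|\,dy\le C$. Taking $c=c_0$ in (3) therefore shows that $\int\|\nabla_\theta F\|\,dy\le C$. Thus $G(x,\theta)=-(1-\varphi)^{-1}\int_x^\infty\nabla_\theta F(y;\theta)\,dy$ is bounded, and

$$\frac{L(x,\theta+cv)-L(x,\theta-cv)}{2c}=v^TG(x,\theta)-\frac1{2c(1-\varphi)}\int_x^\infty T.\tag{4}$$

The function $L$ is continuous by dominated convergence, and the quotients (4) converge uniformly as $c\to0$. Hence $G$ is continuous and equals $\nabla_\theta L$. By (1), $\phi(\theta')-\phi(\theta)$ lies between the values of $L(x,\theta')-L(x,\theta)$ at $x=q(\theta')$ and at $x=q(\theta)$. It follows that $\nabla\phi(\theta)=G(q(\theta),\theta)$.

Given $\mathcal F_k$ and $\Delta_k$, the mean of $D_k$ is $\Delta_k$ times the quotient (4) at $(x,\theta,v,c)=(q_k,\theta_k,\Delta_k,c_k)$. Since $E[\Delta_k\Delta_k^T]$ is the identity, (3) gives $g_k=G(q_k,\theta_k)+O(c_k)$, so $g_k$ is bounded. If $|\zeta_k|\le\delta_0$, the error here is $O(c_k^2)$, and $\|G(q_k,\theta_k)-\nabla\phi(\theta_k)\|\le C|\zeta_k|$ by A2(i). If $|\zeta_k|>\delta_0$, the last claim holds because $g_k$ and $\nabla\phi$ are bounded. ∎

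## 4. Asymptotic properties of SPCO

All we need about the projection is that it is nonexpansive. For every $u\in\Theta$,

$$\|\theta_{k+1}-u\|^2\le\|\theta_k-u\|^2-2\beta_kD_k^T(\theta_k-u)+\beta_k^2\|D_k\|^2.\tag{5}$$

Like Hu *et al.* (2025), we argue with a Lipschitz constant $\ell>0$ for $q$ on $\Theta$. One exists, by the implicit function theorem, if $f(q(\theta);\theta)>0$ on $\Theta$. Appendix B gives the two small changes needed otherwise, so only Lemma 4.1 carries this hypothesis.

For $\delta\ge0$, define

$$W_k=\min\bigl\{(q_k-y)^2+4\ell^2\|\theta_k-u\|^2:\ u\in\Theta,\ |y-q(u)|\le\delta\bigr\},\qquad \eta_k=(|\zeta_k|-\delta)^+ .$$

Thus $W_k$ is a weighted squared distance to the tube of half-width $\delta$ around the graph of $q$, and $\eta_k$ is the vertical distance to that tube.

**Lemma 4.1.** *Suppose that A1–A4 hold and $q$ is $\ell$-Lipschitz. Then $\eta_k^2/4\le W_k\le\eta_k^2$, and*

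$$E_kW_{k+1}\le W_k-\eta_k\bigl(\gamma_k|F(q_k;\theta_k)-\varphi|-C\beta_k\bigr)+C\bigl(\gamma_k^2+\beta_k^2/c_k^2\bigr).\tag{6}$$

*Proof.* The choice $u=\theta_k$ shows that $W_k\le\eta_k^2$. Let $(y,u)$ be the lexicographically first minimizer, which is $\mathcal F_k$-measurable. Then $\ell\|\theta_k-u\|\le\eta_k/2$.

If $\zeta_k>\delta$, then $F(q_k;\theta_k)\ge\varphi$ and

$$q_k-y\ge q_k-q(u)-\delta\ge\eta_k-\ell\|\theta_k-u\|\ge\eta_k/2 .$$

The case $\zeta_k<-\delta$ is symmetric. If $|\zeta_k|\le\delta$, then $\eta_k=0$ and $y=q_k$. In every case $W_k\ge\eta_k^2/4$ and

$$2(q_k-y)\bigl(F(q_k;\theta_k)-\varphi\bigr)\ge\eta_k|F(q_k;\theta_k)-\varphi| .$$

The same point $(y,u)$ is admissible in the definition of $W_{k+1}$. So (2) and (5) give

$$E_kW_{k+1}\le W_k-2\gamma_k(q_k-y)\bigl(F(q_k;\theta_k)-\varphi\bigr)+\gamma_k^2-8\ell^2\beta_kg_k^T(\theta_k-u)+4\ell^2\beta_k^2E_k\|D_k\|^2 .$$

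Now apply the preceding inequality, $\ell\|\theta_k-u\|\le\eta_k/2$, and the first two bounds of Lemma 3.1. ∎

We take $\delta>0$ for strong convergence and $\delta=0$ for the rate.

### 4.1. Strong convergence

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $W_k,V_k\ge0$ be adapted, and suppose that $E_kW_{k+1}\le W_k-V_k+\varepsilon_k$ for summable constants $\varepsilon_k\ge0$. Then, with probability one (w.p.1), $W_k$ converges and $\sum V_k<\infty$.

**Lemma 4.2.** *Under A1–A4, $\zeta_k\to0$ w.p.1.*

*Proof.* Fix $\delta\in(0,\delta_0]$. By compactness, there is $\kappa>0$ with $|F(q(\theta)\pm\delta;\theta)-\varphi|\ge2\kappa$ on $\Theta$. By monotonicity, $|F(q_k;\theta_k)-\varphi|\ge2\kappa$ whenever $\eta_k>0$. Since $\beta_k=o(\gamma_k)$, (6) gives

$$E_kW_{k+1}\le W_k-\kappa\gamma_k\sqrt{W_k}+C(\gamma_k^2+\beta_k^2/c_k^2).$$

So $W_k$ converges and $\sum\gamma_k\sqrt{W_k}<\infty$ w.p.1. As $\sum\gamma_k=\infty$, the limit is zero, and therefore $\limsup|\zeta_k|\le\delta$. Let $\delta\to0$ along a sequence. ∎

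The projected ODE associated with SPCO is

$$\dot\vartheta(t)=-\nabla\phi(\vartheta(t))+z(t),\qquad z(t)\in-\mathcal C(\vartheta(t)).\tag{7}$$

Here $\mathcal C(\theta)=\{v:v^T(u-\theta)\le0\text{ for all }u\in\Theta\}$ is the normal cone, and $z(t)$ is the smallest correction that keeps the path in $\Theta$. As usual in the ODE method (Benaïm, 1996; Kushner and Yin, 1997), a *limit set* of (7) is understood as a nonempty, compact, connected, invariant set. Invariance means that each of its points lies on a solution that stays in the set for all $t\in\mathbb R$. The next result is Theorem 4.4 of Hu *et al.* (2025).

**Theorem 4.3.** *Under A1–A4, $\theta_k$ converges w.p.1 to a limit set of (7). If $\phi$ is also strictly convex on $\Theta$, then $\theta_k\to\theta^*$ w.p.1.*

*Proof.* Put $\xi_k=D_k-g_k$. By Lemma 3.1 and A4, the martingales $\sum\beta_k\xi_k$ and $\sum\beta_k\xi_k^T\theta_k$ are bounded in $L^2$, and $\sum\beta_k^2\|D_k\|^2$ has finite mean. So w.p.1 these three series converge. By Lemmas 3.1 and 4.2, also $g_k-\nabla\phi(\theta_k)\to0$ w.p.1.

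Fix such a sample path. The iterates approach their set $\Lambda$ of accumulation points. This set is compact, and it is connected because $\|\theta_{k+1}-\theta_k\|\le\beta_k\|D_k\|\to0$.

Let $t_k=\sum_{j<k}\beta_j$, and set $\bar\theta(t)=\theta_k$ on $[t_k,t_{k+1})$. Summing (5) gives

$$\|\bar\theta(t)-u\|^2\le\|\bar\theta(s)-u\|^2-2\int_s^t\nabla\phi(\bar\theta(w))^T(\bar\theta(w)-u)\,dw+o(1)\tag{8}$$

as $s\to\infty$, uniformly over $u\in\Theta$ and bounded $t-s\ge0$. Taking $u=\bar\theta(s)$ shows that $M=\sup_{s\le w\le t}\|\bar\theta(w)-\bar\theta(s)\|$ satisfies $M^2\le C(t-s)M+o(1)$. Hence $M\le C(t-s)+o(1)$.

Given a point of $\Lambda$, choose $\theta_{k_j}$ converging to it. By the Arzelà–Ascoli diagonal argument, a subsequence of the shifts $\bar\theta(t_{k_j}+\cdot)$ converges locally uniformly to a Lipschitz path $\vartheta:\mathbb R\to\Lambda$. This path has the given point as $\vartheta(0)$, and it satisfies (8) with no error term.

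At a time $s$ of differentiability, divide that inequality by $t-s$ and let $t\downarrow s$. With $z=\dot\vartheta+\nabla\phi(\vartheta)$, we get $z^T(\vartheta-u)\le0$ for all $u\in\Theta$, that is, $z\in-\mathcal C(\vartheta)$. Taking $u=\vartheta(s\pm h)$ and $h\downarrow0$ gives $z^T\dot\vartheta=0$. Thus $\dot\vartheta$ is the projection of $-\nabla\phi(\vartheta)$ onto the tangent cone, and $z$ is the smallest correction. So $\vartheta$ solves (7), and $\Lambda$ is invariant.

If $\phi$ is strictly convex, choose $\vartheta(0)\in\Lambda$ farthest from $\theta^*$. By (8) and convexity,

$$0\le\|\vartheta(0)-\theta^*\|^2-\|\vartheta(-1)-\theta^*\|^2\le-2\int_{-1}^0\bigl(\phi(\vartheta(w))-\phi(\theta^*)\bigr)\,dw .$$

The integrand is continuous and nonnegative, so it vanishes. Hence $\vartheta(0)=\theta^*$ and $\Lambda=\{\theta^*\}$. ∎

### 4.2. Rate of convergence

Now let $\beta_k=b/k^\beta$, $\gamma_k=r/k^\gamma$, and $c_k=c/k^\tau$, where $b,r,c>0$, $\gamma,\tau\in(0,1)$, and $\beta\in(0,1]$. Then A4 says that $1/2<\gamma<\beta$ and $\tau<\beta-1/2$.

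**Assumptions:**

**B1:** *There is $\epsilon>0$ such that, w.p.1 and for all $k$, $f(y;\theta_k)\ge\epsilon$ for every $y$ between $q_k$ and $q(\theta_k)$, endpoints included.*

**B2:** *$\phi$ is $C^2$, and there is $\varrho>0$ such that, w.p.1 and for all $k$, the eigenvalues of $\nabla^2\phi$ are at least $\varrho$ on the segment from $\theta^*$ to $\theta_k$.*

These are B1(i) and B2 of Hu *et al.* (2025). We need neither their B1(ii) nor their requirement that $\theta^*$ be interior to $\Theta$.

To help secure B1, they suggest projecting $q_k$ onto an interval that contains all the quantiles. Our proofs cover that variant too. The minimizer $y$ in Lemma 4.1 lies between $q_k$ and $q(u)$, hence in the interval, so the extra projection cannot increase $|q_{k+1}-y|$.

**Theorem 4.4.** *Suppose that A1–A4, B1, and B2 hold with the step sizes above, and that either $\beta<1$, or $\beta=1$ and $b\varrho\ge4$. Then*

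$$E\|\theta_k-\theta^*\|^2=O(R_k),\qquad R_k=\frac{\beta_k^2}{\gamma_k^2}+\gamma_k+c_k^4+\frac{\beta_k}{c_k^2}.$$

*In particular, the bound of Theorem 4.6 of Hu et al. (2025) holds:*

$$E\|\theta_k-\theta^*\|=O\Bigl(\frac{\beta_k}{c_k\gamma_k}\Bigr)+O\bigl(\gamma_k^{1/2}\bigr)+O(c_k^2)+O\Bigl(\frac{\beta_k^{1/2}}{c_k}\Bigr).$$

*Proof.* We first note that, for finite $x_k\ge0$ and $4/k\le a_k\le1$,

$$x_{k+1}\le(1-a_k)x_k+Ca_kR_k\ \text{ for all large }k\quad\Longrightarrow\quad x_k=O(R_k).\tag{9}$$

Indeed, $R_k$ is a positive combination of powers $k^{-s}$ with $s\le2$, so $R_{k+1}\ge(1-2/k)R_k$. If $x_k\le AR_k$ with $A\ge2C$, then $x_{k+1}\le A(1-a_k/2)R_k\le AR_{k+1}$. Choose $A$ large enough to start the induction.

Take $\delta=0$, so that $\eta_k=|\zeta_k|$. By B1, $|F(q_k;\theta_k)-\varphi|\ge\epsilon|\zeta_k|$. Bound the term $C\beta_k|\zeta_k|$ in (6) by $\epsilon\gamma_k\zeta_k^2/2+C^2\beta_k^2/(2\epsilon\gamma_k)$. Since $W_k\le\zeta_k^2$ and $\beta_k\le\gamma_k$, we obtain

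$$EW_{k+1}\le(1-\epsilon\gamma_k/2)\,EW_k+C\gamma_kR_k .$$

By (9), $E\zeta_k^2\le4EW_k=O(R_k)$.

Next let $\psi_k=\theta_k-\theta^*$. Optimality gives $\nabla\phi(\theta^*)^T\psi_k\ge0$, so B2 gives $\nabla\phi(\theta_k)^T\psi_k\ge\varrho\|\psi_k\|^2$. By (5) with $u=\theta^*$ and Lemma 3.1,

$$\begin{aligned}E_k\|\psi_{k+1}\|^2&\le(1-2\varrho\beta_k)\|\psi_k\|^2+C\beta_k\|\psi_k\|(|\zeta_k|+c_k^2)+C\beta_k^2/c_k^2\\&\le(1-\varrho\beta_k)\|\psi_k\|^2+C\beta_k\bigl(\zeta_k^2+c_k^4+\beta_k/c_k^2\bigr).\end{aligned}$$

Taking expectations and applying (9) proves the first claim. The second follows from Jensen's inequality and $c_k\to0$. ∎

For $3/4<\beta\le1$, the choice $\gamma=2\beta/3$, $\tau=\beta/6$ satisfies A4 and makes every term of $R_k$ of order $k^{-2\beta/3}$. Under the hypotheses of Theorem 4.4, the mean absolute error is then $O(k^{-\beta/3})$. In the original range $\beta<1$, the exponent therefore approaches $1/3$ rather than $2/7$. With $\beta=1$ and $b\varrho\ge4$, the error is $O(k^{-1/3})$.

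## 5. Conclusions

The tracking analysis of SPCO reduces to the single inequality (6). Under A1–A4, a tube of positive width gives almost sure tracking, and hence convergence. Under B1 and B2 as well, with power-law step sizes, a tube of width zero gives the rate. The inequality uses little that is specific to CVaR: a Lipschitz target, a scalar fast drift directed toward it, a bounded slow drift, and second-moment bounds on the updates. It may therefore be useful for other projected algorithms that track a quantile.

## Appendix

### A. Proof of (3) in the presence of kinks

Choose $M$ such that $|e(\theta+tv)-e(\theta)|\le M|t|$ for every kink and $|t|\le c_0$. For small $c_0$, the intervals $|y-e(\theta)|\le Mc$ are disjoint and contain no $x$ with $|x-q(\theta)|\le\delta_0$. Outside them, Taylor's formula gives $\int|T|\le Cc^3$ as before. It remains to show that, on each interval, $\int|T|=O(c^2)$ and $\int T=O(c^3)$.

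Write $y=e(\theta)+s$, and put

$$h(t)=e(\theta+tv)-e(\theta),\qquad m=h'(0),\qquad j=\partial_yJ(e(\theta),\theta).$$

Since $F$ is continuous in $y$, the function $J$ vanishes on the graph of $e$. In particular, $v^T\nabla_\theta J(e(\theta),\theta)=-jm$. For $|s|\le Mc$ and $|t|\le c$, expand $J$ about the graph points over $\theta+tv$ and over $\theta$, respectively:

$$J(y,\theta+tv)=j(s-h(t))+O(c^2)=j(s-mt)+O(c^2).$$

Hence $j(h(t)-mt)=O(c^2)$, and so $J(y,\theta+tv)\,I\{s>h(t)\}=j(s-mt)^++O(c^2)$. The function $F_0$ contributes $O(c^2)$ to $T$. For $s\ne0$, it follows that

$$T(y)=j\bigl[(s-mc)^+-(s+mc)^++2mc\,I\{s>0\}\bigr]+O(c^2).$$

The bracket equals $\tfrac12(|s-mc|-|s+mc|)+mc\operatorname{sgn}s$, which is $O(c)$ and odd in $s$. Integrating over $|s|\le Mc$ gives both claims. All constants are uniform by compactness. ∎

### B. Densities that vanish at a quantile

For Lemma 4.2, choose a Lipschitz function $p$ on $\Theta$, with values in $[\min q,\max q]$, such that $|p-q|\le\delta/2$. Define $W_k$ and $\eta_k$ with $p$ in place of $q$. If $\eta_k>0$, then $|\zeta_k|\ge\delta/2$ and $\zeta_k$ has the sign of $q_k-p(\theta_k)$. The proofs of Lemmas 4.1 and 4.2 therefore apply, with $\kappa$ chosen for $\delta/2$. They give $\limsup|\zeta_k|\le3\delta/2$, which suffices.

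For Theorem 4.4, B1 places every $\theta_k$ in the compact set $K=\{\theta\in\Theta:f(q(\theta);\theta)\ge\epsilon\}$. The function $q$ is $C^1$ near $K$ and bounded on $\Theta$. So there is $\ell$ with $|q(u)-q(\theta)|\le\ell\|u-\theta\|$ for all $\theta\in K$ and $u\in\Theta$. Lemma 4.1 uses the Lipschitz property only for such pairs. ∎

### C. The bias estimate needs regularity at moving endpoints

Let $d=1$, $\sigma=(y^2+\theta^4)^{1/4}$, and $B=y/\sigma$, with $B(0,0)=0$. Near the origin, define

$$1-F(y;\theta)=(\theta-y)^+(1+B/4),$$

and continue $F$ smoothly to the left with a light tail. The upper endpoint is $\theta$, and $F$ is smooth in the interior of the support.

We have $|B|\le\sigma$, $0<\partial_yB\le1/\sigma$, and $|\theta-y|\le\sigma+\sigma^2$. So near the origin the density lies in $[1/2,3/2]$ on the support. By scaling, $\partial_\theta^iB=O(\sigma^{1-i})$. Hence $\partial_\theta^3F=O(|y|^{-1/2})$, and A2 holds.

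The substitution $y=\theta^2t$ gives $\int_{\mathbb R}\bigl|B-\operatorname{sgn}(y)|y|^{1/2}\bigr|\,dy=O(|\theta|^3)$. For a fixed $x<0$ near zero, we therefore have

$$\int_x^\infty\bigl(1-F(y;\theta)\bigr)\,dy=P(\theta)+\tfrac1{15}\operatorname{sgn}(\theta)|\theta|^{5/2}+O(|\theta|^3),$$

where $P$ is a quadratic polynomial. Take $\varphi=F(x;0)$. At $\theta=0$, the gradient estimator then has bias of exact order $c^{3/2}$, even when it is given the true quantile.

## References

Benaïm, M. (1996) A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, **34**(2), 437–472.

Bénilan, P. (1972) *Équations d'évolution dans un espace de Banach quelconque et applications*. Thesis, Université Paris-Sud, Orsay.

Blackwell, D. (1956) An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, **6**(1), 1–8.

Cao, H., Hu, J.-Q. and Hu, J. (2026) Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751.

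Chen, Z., Maguluri, S.T., Shakkottai, S. and Shanmugam, K. (2020) Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874.

Chung, K.L. (1954) On a stochastic approximation method. *The Annals of Mathematical Statistics*, **25**(3), 463–483.

Davis, D. and Drusvyatskiy, D. (2019) Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, **29**(1), 207–239.

Doan, T.T. (2020) Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868.

Hu, J., Song, M. and Fu, M.C. (2024) Quantile optimization via multiple timescale local search for black-box functions. *Operations Research*, published online; arXiv:2308.07607.

Hu, J., Song, M., Fu, M.C. and Peng, Y. (2025) Simulation optimization of conditional value-at-risk. *IISE Transactions*, **57**(10), 1167–1181.

Jiang, J., Heidergott, B., Hu, J. and Peng, Y. (2025) Stochastic approximation methods for distortion risk measure optimization. arXiv:2510.04563.

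Kushner, H.J. and Yin, G.G. (1997) *Stochastic Approximation Algorithms and Applications*. Springer, New York, NY.

Robbins, H. and Siegmund, D. (1971) A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, New York, NY.

Rockafellar, R.T. and Uryasev, S. (2000) Optimization of conditional value-at-risk. *Journal of Risk*, **2**, 21–42.

Singh, R., Borkar, V.S. and Moulines, E. (2026) Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

Spall, J.C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**(3), 332–341.

Vidyasagar, M. (2026) Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.
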